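# Narrow Intervals with Exact Coverage: The Variance–Width Trade-off behind Relaxed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A useful prediction interval is narrow, and its coverage stays near the nominal level α from one training sample to the next. Relaxed Quantile Regression (RQR) and its width-penalized form RQR-W pursue both goals by letting the data position the interval. Their main finite-sample guarantee asserts unbiased coverage with variance at most 1/(4N). That guarantee fails as stated, and it does not address width. In this work we determine what is achievable. An exact formula for the coverage law under arbitrary data-driven positioning gives distribution-free bias and variance bounds for RQR-W at every penalty λ. The method can be tuned to an exact Beta law if and only if α + 2λ ≤ 1. We then construct an interval that is exactly unbiased, has variance at most 1/(4(N+1)), and is nearly shortest for every unimodal distribution. Without unimodality, narrowness has a price. Among unbiased rules that are as narrow as the shortest interval of content α + ε, the least worst-case variance is α(1−α)/N + Θ(1/(εN)²).

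## 1 Introduction

Prediction intervals are a standard way to report uncertainty. When the noise is skewed, equal tail probabilities waste width, so it is natural to learn where the interval should sit. Pouplin et al. (2024) introduced RQR for this purpose, together with a variant, RQR-W, that penalizes width.

Learning the position can damage coverage. A rule that looks for a narrow interval is drawn to places where the sample happens to be dense, and there the sample overstates the true probability. Existing remedies hold out data or enlarge the interval to protect against every possible position. We ask when such a cost is necessary and how large it must be.

We make three **contributions**, all in the setting of the finite-sample theorems of Pouplin et al.

**(1)** We give an exact coverage formula for every rule that chooses the centre of a nearest-neighbour interval. It requires neither convexity nor a loss function. It yields a corrected guarantee for RQR and RQR-W, with the sharp leading variance constant, at every penalty (Theorems 3.1 and 3.2).

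**(2)** We construct an interval with exact unbiasedness, a variance below the claimed 1/(4N), and nearly minimal width for all unimodal distributions (Theorem 3.3).

**(3)** We prove lower bounds for all rules, including randomized ones. They determine the order of the variance–width trade-off for general distributions, and the penalty at which RQR-W stops being compatible with exact coverage (Theorems 3.4 and 3.5).

## 2 Background

This section covers the closest methods. Appendix A discusses other work and the origins of our proof ideas.

**Coverage of a fitted interval.** We observe i.i.d. responses $Y_1,\dots,Y_N$ at a fixed input. Their law $P$ is atomless, with distribution function $F$, and no moments are assumed. The order statistics are $Y_{(i)}$, with $Y_{(0)}=-\infty$ and $Y_{(N+1)}=\infty$.

A *rule* is a measurable, possibly randomized, map from the sample to a nonempty closed interval $\hat I$, which may be unbounded. Its *coverage* is the random variable $C=P(\hat I)$.

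**Order-statistic intervals.** For $1\le k\le N$, let $B_k\sim\mathrm{Beta}(k,N+1-k)$. A rule is *exact of rank $k$* if $C\sim B_k$ for every atomless $P$. The interval $[Y_{(i)},Y_{(i+k)}]$ with fixed $i$ is exact (Wilks, 1941). So are rules that remove blocks of the sample space one at a time, using only observations already revealed (Tukey, 1947; Fraser, 1951).

Draw a rank $\kappa\in\{\lfloor\alpha(N+1)\rfloor,\lceil\alpha(N+1)\rceil\}$ with mean $\alpha(N+1)$, independently of the data, and apply an exact rule of that rank. The Beta moments give

$$\mathbb EC=\alpha,\qquad \operatorname{Var}C=\frac{\alpha(1-\alpha)}{N+2}+\frac{\operatorname{Var}\kappa}{(N+1)(N+2)}\le\frac1{4(N+1)}.\tag{1}$$

**RQR and RQR-W.** Let $\alpha\in(0,1)$, $\lambda\ge0$, $\tau=\alpha+2\lambda$ and $\rho_\tau(z)=z(\tau-\mathbf 1\{z<0\})$. The RQR-W interval $\hat I_{\alpha,\lambda}=[a,b]$ minimizes

$$\sum_{j=1}^N\rho_\tau\big((Y_j-a)(Y_j-b)\big)+\frac{\lambda N}2(b-a)^2.\tag{2}$$

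RQR is the case $\lambda=0$. We break ties by taking the smallest midpoint and then the smallest width.

**Scan calibration.** De Leon, Prado and Sansó (2026a) show that RQR targets the interval whose conditional mean equals the overall mean. This is generally not the shortest interval. For the fitted interval they give a conservative bound based on the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. To obtain short intervals, they report the shortest sample window, with its count calibrated by a scan over all positions.

**Evaluation.** A rule is *unbiased at level $\alpha$* if $\mathbb EC=\alpha$ for every atomless $P$. Its worst-case variance is $V=\sup_P\operatorname{Var}C$. We compare its width with

$$w_P(c)=\inf\{|J|: J\text{ an interval},\ P(J)\ge c\},\qquad \inf\emptyset=\infty.$$

We call $P$ *unimodal* if it has a density that is nondecreasing up to some point and nonincreasing afterwards.

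| Property | Fixed ranks | Scan | Sample splitting | Theorem 3.3 |
|---|:-:|:-:|:-:|:-:|
| Exact law at the full sample size $N$ | ✓ | ✗ | ✗ | ✓ |
| Nearly shortest for unimodal $P$ | ✗ | ✓ | ✓ | ✓ |
| Nearly shortest for all $P$ | ✗ | ✓ | ✓ | ✗ |

*Table 1. By Theorem 3.4, no rule has both the first and the third property.*

## 3 Narrow Intervals with Exact Coverage

### 3.1 What the Existing Guarantee Leaves Open

Theorems 3.3 and 3.6 of Pouplin et al. assert that $|C-\alpha|$ has mean zero and variance at most $1/(4N)$, for RQR and RQR-W respectively. As De Leon et al. (2026a) observe, the argument treats fitted endpoints as fixed. Even the weaker claim $\mathbb EC=\alpha$ fails. For $N=2$, RQR returns the sample range, whose mean coverage is $1/3$ for every $\alpha$.

Two questions remain. What is the true coverage law of these estimators? Can the intended guarantee be attained by an interval that is also provably narrow? All proofs are in Appendix B.

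### 3.2 Resolution: Sliding the Interval

**An exact formula.** Fix $1\le k\le N$. Let $I_k(m)$ be the smallest closed interval centred at $m$ that contains at least $k$ observations. Let $\hat m$ be any real-valued, symmetric, measurable function of the sample.

Take an ordered sample $Z=\{Z_1<\dots<Z_{N+1}\}$ of size $N+1$ from $P$. For $1\le i\le N+1-k$, put

$$m_i=\frac{Z_i+Z_{i+k}}2,\qquad c_i=F(Z_{i+k})-F(Z_i),$$

$$\Delta_i=\mathbf 1\{\hat m(Z\setminus Z_{i+k})>m_i\}-\mathbf 1\{\hat m(Z\setminus Z_i)>m_i\}.$$

**Theorem 3.1 (Sliding Identity).** *For $C=P(I_k(\hat m))$ and every $\varphi\in C^1[0,1]$,*

$$\mathbb E\varphi(C)=\mathbb E\varphi(B_k)+\frac1{N+1}\,\mathbb E\sum_{i=1}^{N+1-k}\Delta_i\,\varphi'(c_i).\tag{3}$$

Thus a rule may inspect the whole sample and still be exact. It suffices that the decision to move past a window ignores which of the window's two endpoints is an observation.

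**① RQR-W at every penalty.** For RQR-W, only a bounded number of the $\Delta_i$ are nonzero.

**Theorem 3.2 (Coverage of RQR-W).** *Let $N\ge2$, $\alpha\in(0,1)$ and $\lambda\ge0$. Put*

$$k=\lceil\alpha N\rceil,\qquad d=\alpha N-\tau-k+1,\qquad D=\lceil|d|\rceil\le\lceil\tau\rceil.$$

*For every atomless $P$, the coverage of $\hat I_{\alpha,\lambda}$ satisfies*

$$\Big|\mathbb EC-\frac k{N+1}\Big|\le\frac D{N+1},\qquad 
\Big|\mathbb E\Big(C-\frac k{N+1}\Big)^2-\operatorname{Var}B_k\Big|\le\frac{6D}{(N+1)^{3/2}}.$$

*Moreover, $C$ is stochastically at least $B_k$ if $d\ge0$, and at most $B_k$ if $d\le0$. In particular, the rule is exact when $d=0$.*

For fixed $\lambda$, the bias is therefore $O(1/N)$ and the variance is $\alpha(1-\alpha)/N+O(N^{-3/2})$, uniformly in $P$.

The theorem includes $\tau>1$, where the check loss is no longer minimized at zero. At $\alpha=0.9$, all but the smallest penalty in the search grid of Pouplin et al. lie in this range.

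**② Adding a width guarantee.** RQR balances first moments, whereas a shortest interval balances the density at its two ends. We balance lower confidence bounds for the density.

Let $1\le k\le N-2$, and let $q_r>0$ be the $N^{-3}$-quantile of $B_r$. With $\max\emptyset=0$, define

$$f^-_i=\max_{1\le s<t\le i}\frac{q_{t-s}}{Y_{(t)}-Y_{(s)}},\qquad 
f^+_j=\max_{j\le s<t\le N}\frac{q_{t-s}}{Y_{(t)}-Y_{(s)}}.$$

Let $\hat\imath$ be the first $i\ge0$ with $f^-_i\ge f^+_{i+k+1}$. Since $f_0^-=0<f^+_{k+1}$ and $f^+_{N+1}=0$, we have $1\le\hat\imath\le N-k$. The *density-balanced interval* is $\hat I=[Y_{(\hat\imath)},Y_{(\hat\imath+k)}]$.

**Theorem 3.3 (Exact and Nearly Shortest).** *Let $\eta=\sqrt{3\log N/N}$.*

*(a) The density-balanced interval is exact of rank $k$.*

*(b) For every unimodal $P$, with probability at least $1-2/N$,*

$$w_P(C)\le|\hat I|\le w_P(C+6\eta)\le w_P(k/N+8\eta).$$

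*(c) Suppose also that the density $f$ is continuously differentiable on $\mathbb R$, has a unique mode, and satisfies $f'\ne0$ wherever $0<f<\max f$. If $k/N\to\alpha\in(0,1)$, then for large $N$, with the same probability,*

$$|\hat I|\le w_P\big(C+c_{P,\alpha}(\log N/N)^{2/3}\big).$$

Suppose $1\le\alpha(N+1)\le N-2$, and randomize the rank as in (1). For every atomless $P$ we obtain

$$\mathbb EC=\alpha,\qquad \operatorname{Var}C\le\frac1{4(N+1)}.$$

For unimodal $P$ we also have $|\hat I|\le w_P(\alpha+9\eta)$ with probability at least $1-2/N$. The slack $9\eta$ is optimal for exact rules up to a factor of order $\sqrt{\log N}$, because $C$ itself fluctuates at order $N^{-1/2}$. Under (c), the cost of learning the position is of smaller order than this fluctuation.

### 3.3 Analysis: The Price of Narrowness

Call a rule *$\varepsilon$-short* if, for every atomless $P$, it satisfies $|\hat I|\le w_P(\alpha+\varepsilon)$ with probability at least $3/4$. Let $V^*(N,\varepsilon)$ be the infimum of $V$ over all $\varepsilon$-short rules that are unbiased at level $\alpha$.

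**Theorem 3.4 (Variance–Width Trade-off).** *For each $\alpha\in(0,1)$ there are $A_1,A_2,\varepsilon_0>0$ such that, whenever $15N^{-1/2}\le\varepsilon\le\varepsilon_0$,*

$$\frac{A_1}{\varepsilon^2N^2}\ \le\ V^*(N,\varepsilon)-\frac{\alpha(1-\alpha)}N\ \le\ \frac{A_2}{\varepsilon^2N^2}.$$

Being $\varepsilon$-short thus costs as much variance as discarding $\Theta(\varepsilon^{-2})$ observations, however the rule reuses its data. In particular, unimodality cannot be removed from Theorem 3.3. At $\alpha=1/2$, in the stated range of $\varepsilon$, no unbiased $\varepsilon$-short rule has variance at most $1/(4N)$.

The same method shows that exact rules have optimal variance, and that large width penalties rule out exactness.

**Theorem 3.5 (Optimal Variance and the Penalty Threshold).**

*(a) If $\alpha(N+1)$ is an integer, every rule unbiased at level $\alpha$ has $V\ge\alpha(1-\alpha)/(N+2)$.*

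*(b) Fix $\alpha\in(0,1)$ and $\lambda\ge0$. There are training levels $\alpha_N\to\alpha$ that make $\hat I_{\alpha_N,\lambda}$ exact for all large $N$ if and only if $\alpha+2\lambda\le1$.*

*(c) If $\alpha+2\lambda>1$ and $\alpha_N\to\alpha$, there is $\delta>0$ such that, for all large $N$, every exact rule $\hat I$ satisfies*

$$\sup_P\ \mathbb E\,P(\hat I\,\triangle\,\hat I_{\alpha_N,\lambda})\ge\delta.$$

By (c), no uniformly small correction of RQR-W restores exactness above the threshold.

## 4 Worked Examples

Two small cases of Theorem 3.2 can be checked by hand, using the derivative (4) in Appendix B.

**RQR with $N=4$ and $\alpha=1/3$.** Here $k=2$ and $d=0$. Let $z$ be the midrange. RQR returns $[Y_{(1)},Y_{(3)}]$, $[Y_{(2)},Y_{(3)}]$ or $[Y_{(2)},Y_{(4)}]$ according as $z$ lies below, between or above the two middle points.

Condition on the extremes, and let $q$ be the fraction of the mass between them that lies below $z$. The covered fraction of that mass has density

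$$2(c-q)_++2\min\{c,q,1-q,1-c\}+2(c-1+q)_+=2c.$$

The dependence on $q$ cancels. Multiplying by the independent $\mathrm{Beta}(3,2)$ mass of the range gives $C\sim\mathrm{Beta}(2,3)$.

**RQR-W with $N=3$ and $\lambda=\alpha\le1/3$.** Here $k=1$ and $d=0$. The interval is centred at the midrange and has $Y_{(2)}$ as an endpoint. Given the extremes, its covered fraction is uniform. The range has mass $\mathrm{Beta}(2,2)$, so $C\sim\mathrm{Beta}(1,3)$.

## 5 Conclusion

Under unimodal noise, an interval can be nearly shortest and have the same coverage law as one whose ranks were fixed in advance. For general noise, coming within $\varepsilon$ of the shortest interval costs the equivalent of $\Theta(\varepsilon^{-2})$ observations. RQR-W has asymptotically the classical variance at every fixed penalty, but can be made exact only when $\alpha+2\lambda\le1$.

These results concern i.i.d. scalar responses. They also apply to atomless residuals of a model trained on separate data. We make no claim about networks trained end to end on the same sample. The constants in Theorem 3.4 and the logarithms in Theorem 3.3 have not been optimized.

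## A Extended Related Work

**Coverage laws.** Beta laws are known for split conformal prediction (Vovk, 2012) and for classes of scenario programs (Campi and Garatti, 2008; Calafiore, 2026). Duchi (2025) bounds the sample-conditional coverage of quantile regression by uniform convergence. De Leon et al. (2026b) develop regression versions of the RQR target without a coverage certificate.

**Short regions.** Di Bucchianico et al. (2001) study smallest tolerance regions asymptotically. Lei et al. (2013) combine finite-sample marginal coverage with asymptotically minimal size. The upper bound in Theorem 3.4 is ordinary sample splitting. The new part of that theorem is the matching lower bound.

**Borrowed ideas.** The density-balanced interval can be read as a sequential block rule in Fraser's sense, so the contribution of Theorem 3.3 is the choice of rule and its width guarantee. Density bounds from order statistics appear in Hengartner and Stark (1995). Taking the best confidence bound over many windows resembles the rotting-bandit method of Seznec et al. (2020).

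Reductions to order-invariant procedures go back to Moran et al. (1985) and, in statistics, to Yu and Chow (1991). Identity (7) below is an analogue of Stein's (1981) divergence formula.

## B Theory and Proofs

We use three standard results.

- **DKW** (Massart, 1990). The empirical distribution function of $n$ observations satisfies $\Pr(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$. Hence $\mathbb E\|F_n-F\|_\infty\le\sqrt{\pi/(2n)}$.
- **Chernoff.** For $X\sim\mathrm{Bin}(N,p)$, the quantity $e^{-N\,\mathrm{KL}(x\|p)}$ bounds $\Pr(X\ge Nx)$ when $x\ge p$, and $\Pr(X\le Nx)$ when $x\le p$. The Bernoulli divergence satisfies
$$\max\{(\sqrt x-\sqrt p)^2,\ 2(x-p)^2\}\le\mathrm{KL}(x\|p)\le\frac{(x-p)^2}{p(1-p)}.$$
- **Product Ramsey theorem** (Graham et al., 1990). Given $r_1,r_2,L$ and a finite number of colours, there is $T$ with the following property. Every colouring of $\binom{[T]}{r_1}\times\binom{[T]}{r_2}$ is constant on $\binom{U_1}{r_1}\times\binom{U_2}{r_2}$ for some $L$-element sets $U_1,U_2\subseteq[T]$.

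### B.1 Proof of Theorem 3.1

The observations are almost surely distinct. As $m$ increases over $\mathbb R$, the interval $I_k(m)$ runs through two pieces for each $i=1,\dots,N+1-k$ in turn:

- $[a,Y_{(i+k-1)}]$, with $a$ increasing from $Y_{(i-1)}$ to $Y_{(i)}$;
- $[Y_{(i)},b]$, with $b$ increasing from $Y_{(i+k-1)}$ to $Y_{(i+k)}$.

In the interior of a piece, exactly one endpoint is an observation, which we call the *pivot*. Exactly $k-1$ observations lie strictly inside the interval. Conversely, every bounded interval with these two properties occurs once on the path. The coverage starts at $F(Y_{(k)})\sim B_k$.

Define $\chi(a,b)=\varphi'(F(b)-F(a))$ if $a<b$, the open interval $(a,b)$ contains exactly $k-1$ observations, and $(a+b)/2<\hat m$. Otherwise put $\chi(a,b)=0$. Since $F$ is continuous, the chain rule along the path gives

$$\varphi(C)-\varphi(F(Y_{(k)}))=\sum_{j=1}^N\int\chi(Y_j,b)\,dF(b)-\sum_{j=1}^N\int\chi(a,Y_j)\,dF(a).$$

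Take expectations, and regard the integration variable as an additional observation $Y_{N+1}$. Given the pooled ordered sample $Z$, its rank is uniform on $\{1,\dots,N+1\}$.

The first sum contributes only when $Y_{N+1}=Z_{i+k}$ and $Y_j=Z_i$ for some $i$. It then equals $\varphi'(c_i)\mathbf 1\{\hat m(Z\setminus Z_{i+k})>m_i\}$. The second contributes only when $Y_{N+1}=Z_i$ and $Y_j=Z_{i+k}$. It then equals $\varphi'(c_i)\mathbf 1\{\hat m(Z\setminus Z_i)>m_i\}$. Subtracting gives (3). ∎

### B.2 Proof of Theorem 3.2

The definition of $k$ gives $-\tau<d\le1-\tau$, and hence $D\le\lceil\tau\rceil$.

**Profiling the loss.** Put $m=(a+b)/2$ and $v=(b-a)^2/4$. Objective (2) becomes

$$\sum_j\rho_\tau\big((Y_j-m)^2-v\big)+2\lambda Nv.$$

Its right derivative in $v$ is $\#\{j:(Y_j-m)^2\le v\}-\alpha N$. The smallest minimizing $v\in\mathbb R$ is therefore nonnegative and gives the interval $I_k(m)$.

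The objective is jointly convex in $(m,v-m^2)$, because $\rho_\tau$ is convex for every $\tau$. Hence its minimum over $v$, denoted $\Phi(m)$, is convex.

On a piece with pivot $Y_*$, substitute $v=(Y_*-m)^2$ and differentiate:

$$\begin{aligned}\tfrac12\Phi'(m)&=\sum_{j\ne *}\big(\tau-\mathbf 1\{a<Y_j<b\}\big)(Y_*-Y_j)+2\lambda N(m-Y_*)\\
&=\sum_{j\ne *}\big(\mathbf 1\{a<Y_j<b\}-\tau\big)Y_j+\lambda N(a+b)+dY_*.\end{aligned}\tag{4}$$

The first line is negative for very negative $m$ and positive for very large $m$. When $\lambda>0$ this follows from its last term. When $\lambda=0$, every summand has the required sign. So $\Phi$ has a smallest minimizer $\hat m$, and $\hat I_{\alpha,\lambda}=I_k(\hat m)$. In the interior of a piece, $\hat m>m$ holds exactly when $\Phi'(m)<0$.

**The sign of $\Delta_i$.** For each of the two samples in the definition of $\Delta_i$, the point $m_i$ is interior to a piece and $I_k(m_i)=[Z_i,Z_{i+k}]$. By (4),

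$$\Delta_i=\mathbf 1\{\psi_i+dZ_i<0\}-\mathbf 1\{\psi_i+dZ_{i+k}<0\},$$

where

$$\psi_i=\sum_{i<j<i+k}Z_j-\tau\sum_{j=1}^{N+1}Z_j+(\tau+\lambda N)(Z_i+Z_{i+k}).$$

Thus $\Delta_i\ge0$ if $d\ge0$, and $\Delta_i\le0$ if $d\le0$. Applying (3) to increasing $\varphi$ proves the stochastic orderings.

**At most $D$ terms are nonzero.** We may assume $d\ne0$. Suppose $\Delta_i$ and $\Delta_{i'}$ are nonzero, with $r=i'-i\ge1$. Then $\psi_i=-dz$ and $\psi_{i'}=-dz'$ for some $z\in[Z_i,Z_{i+k}]$ and $z'\in[Z_{i'},Z_{i'+k}]$. Put

$$s=(Z_{i'}-Z_i)+(Z_{i'+k}-Z_{i+k})>0,\qquad t=(Z_{i+k}-Z_{i'})_+.$$

The interior sum in $\psi_i$ is nondecreasing in $i$. If $t>0$, passing from $i$ to $i'$ replaces $r$ terms that are at most $Z_{i'}$ by $r$ terms that are at least $Z_{i+k}$. In either case,

$$\psi_{i'}-\psi_i\ge rt+\tau s.$$

On the other hand, $\psi_{i'}-\psi_i=d(z-z')$. If $d>0$, this is at most $dt$. If $d<0$, it is at most $|d|(Z_{i'+k}-Z_i)\le|d|(s+t)$, and $|d|<\tau$. In both cases,

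$$\psi_{i'}-\psi_i<|d|t+\tau s.$$

Together these force $r<|d|$. So at most $D$ of the $\Delta_i$ are nonzero.

**Moments.** Taking $\varphi(c)=c$ in (3) gives the bias bound. For $\varphi(c)=(c-k/(N+1))^2$ we have $|\varphi'(c_i)|\le4\|F_{N+1}-F\|_\infty$ for all $i$. The second bound follows from DKW, since $4\sqrt{\pi/2}<6$. ∎

### B.3 Proof of Theorem 3.3

**(a)** The output is $I_k(\hat m)$, where $\hat m$ is its midpoint. Let $m$ be interior to a piece, with $j$ observations strictly left of $I_k(m)$. The observations strictly to its right are $Y_{(j+k+1)},\dots,Y_{(N)}$. Since $f^-_j-f^+_{j+k+1}$ is nondecreasing in $j$,

$$m<\hat m\iff j<\hat\imath\iff f^-_j<f^+_{j+k+1}.$$

The last condition involves only observations outside $I_k(m)$. These are the same for the two samples defining $\Delta_i$. Hence every $\Delta_i$ vanishes, and (3) gives $C\sim B_k$.

**(b)** We have $\Pr(B_r\le p)=\Pr(\mathrm{Bin}(N,p)\ge r)$. By Chernoff, each of the events

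$$\sqrt{B_r}<\sqrt{r/N}-\eta\qquad\text{and}\qquad\sqrt{B_r}>\sqrt{r/N}+\eta$$

has probability at most $N^{-3}$. In particular, $\sqrt{q_r}\ge\sqrt{r/N}-\eta$.

Consider the inequalities

$$q_{t-s}\le F(Y_{(t)})-F(Y_{(s)})\le\big(\sqrt{(t-s)/N}+\eta\big)^2,\tag{5}$$

the first for $1\le s<t\le N$ and the second for $0\le s<t\le N+1$. They all hold except with probability at most $\big(\binom N2+\binom{N+2}2\big)N^{-3}\le2/N$. We work on the event that they hold. There $|C-k/N|\le2\eta$.

Let $\beta=\max\{f^-_{\hat\imath-1},f^+_{\hat\imath+k+1}\}$. Monotonicity and the definition of $\hat\imath$ give $\beta\le\min\{f^-_{\hat\imath},f^+_{\hat\imath+k}\}$.

If $\beta>0$, the lower bound in (5) supplies an interval on each side of $\hat I$ with average density at least $\beta$. Unimodality then gives $f\ge\beta$ on $\hat I$. This is also true if $\beta=0$.

Now let $J_0$ be a bounded interval disjoint from $\hat I$, containing $\nu$ observations. It lies within $\nu+1$ consecutive spacings, so $\sqrt{P(J_0)}\le\sqrt{(\nu+1)/N}+\eta$. If $\nu\ge2$, the definition of $\beta$ gives $q_{\nu-1}\le\beta|J_0|$. Using $\sqrt{2/N}\le\eta$, we obtain for every $\nu$

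$$\sqrt{P(J_0)}\le\sqrt{\beta|J_0|}+3\eta.$$

Let $J$ be any interval with $|J|=|\hat I|$. Then $J\setminus\hat I$ is an interval with the same length as $\hat I\setminus J$. Hence $\sqrt{P(J\setminus\hat I)}\le\sqrt{P(\hat I\setminus J)}+3\eta$, which implies

$$P(J)-C\le6\eta\sqrt{P(J\setminus\hat I)}<6\eta.\tag{6}$$

Every interval of mass at least $C+6\eta$ is therefore longer than $\hat I$. The bound $w_P(C)\le|\hat I|$ holds by definition.

**(c)** On the same event, for large $N$, the width $|\hat I|$ lies in the compact set

$$W=[w_P(\alpha/2),\ w_P((1+\alpha)/2)]\subset(0,\infty).$$

For $u\in W$, put $\phi_u(x)=F(x+u)-F(x)$. This is at most $(1+\alpha)/2$. Let $y_0$ be the mode. The derivative $\phi_u'(x)=f(x+u)-f(x)$ is nonnegative for $x\le y_0-u$ and nonpositive for $x\ge y_0$. Between these points it is nonincreasing and passes from a positive to a negative value.

At a zero $x_u$ in that range, the common value $f(x_u)=f(x_u+u)$ is below $\max f$. It is also positive, since otherwise $\phi_u(x_u)=1$. Hence $\phi_u''(x_u)<0$, so $x_u$ is unique and continuous in $u$. Compactness of $W$ and unimodality of $\phi_u$ give $c>0$ with

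$$\phi_u(x_u)-\phi_u(x)\ge c\min\{1,|x-x_u|\}^2\qquad(u\in W,\ x\in\mathbb R).$$

Take $u=|\hat I|$, $J=[x_u,x_u+u]$ and $\xi=P(J)-C$. Since $f$ is bounded, $\xi\ge c'P(J\setminus\hat I)^2$ for some $c'>0$. By (6), $\xi\le6\eta(\xi/c')^{1/4}$, so $\xi=O(\eta^{4/3})$. No interval of length $|\hat I|$ has mass above $C+\xi$, which proves (c). ∎

### B.4 A Limit Experiment for the Lower Bounds

We first reduce an arbitrary rule to one that sees only a binomial count. We interpret $\mathrm{Beta}(0,s)$ and $\mathrm{Beta}(s,0)$ as point masses at 0 and 1.

**Lemma B.1.** *Fix $N$ and a rule. Along some sequence of integers $L\to\infty$, there are numbers $\zeta_L\in(0,1/L]$ and atomless laws $P_1^L$ on $S_1=[0,1]$ and $P_2^L$ on $S_2=[L,L+\zeta_L]$ with the following properties.*

*(i) Every interval of length $\zeta_L$ has $P_1^L$-mass at most $1/L$.*

*(ii) For every $p\in[0,1]$, under $P=pP_1^L+(1-p)P_2^L$, the pair $(P_1^L(\hat I),P_2^L(\hat I))$ converges in law to a pair $(X_1,X_2)$ generated as follows.*

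1. *Draw $n_1\sim\mathrm{Bin}(N,p)$ and put $n_2=N-n_1$.*
2. *Draw integers $K_j\in\{0,\dots,n_j+1\}$ from a joint law that depends on $n_1$ but not on $p$.*
3. *Draw $X_j\sim\mathrm{Beta}(K_j,n_j+1-K_j)$ independently.*

*Proof.* Let $T\ge L$ be large, put $\zeta_L=1/T$, and divide each block $S_j$ into $T$ equal cells. A *configuration of type $n_1$* consists of $2n_j+1$ cells in $S_j$, for $j=1,2$.

Given a configuration, draw one uniform point from each even-ranked cell of each block. Apply the rule to these $N$ points in random order. Call the midpoints of the $N+2$ odd-ranked cells *probes*. Let $\xi$ and $\xi'$ count the probes strictly left and strictly right of $\hat I$.

Partition the possible laws of $(\xi,\xi')$ into finitely many classes of total variation diameter at most $1/L$. Colour each configuration by its class. The number of colours depends only on $N$ and $L$, so $T$ can be chosen in advance for $N+1$ successive applications of the product Ramsey theorem, one for each type. We obtain $L$ selected cells in each block on which the colour depends only on the type. Let $P_j^L$ be uniform on the selected cells of $S_j$. Property (i) follows.

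With probability tending to one, the sample occupies distinct cells and splits the remaining selected cells of $S_j$ into $n_j+1$ nonempty runs. Condition on such a set of occupied cells.

Choose the probes either in the first cell of every run or in the last cell of every run. For the same realized $\hat I$, the two values of $\xi$ are ordered, as are the two values of $\xi'$. In each case their expectations differ by at most $(N+2)/L$. So the two pairs agree with probability at least $1-2(N+2)/L$.

On that event, apart from their end cells, the first $\xi$ runs and the last $\xi'$ runs lie outside $\hat I$, and all other runs lie inside it. Let $K_j$ count the inside runs in $S_j$. Their total $P_j^L$-mass equals $P_j^L(\hat I)$ up to $O(N/L)$.

Given the occupied cells, the law of $(\xi,\xi')$ is within $1/L$ of a law depending only on $n_1$ and $L$. Pass to a subsequence along which these $N+1$ laws converge. In the limit, given $n_1$, the pair $(\xi,\xi')$ is independent of the run masses. The run masses in the two blocks converge to independent vectors of uniform spacings. A sum of $K_j$ out of $n_j+1$ uniform spacings has the stated Beta law. ∎

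**A derivative identity.** Suppose the rule is unbiased at level $\alpha$. In the limit experiment, write

$$C=pX_1+(1-p)X_2,\qquad K=K_1+K_2,\qquad g(p)=\mathbb E_p[pX_1].$$

Thus $g(p)$ is the limiting expected mass covered in $S_1$. The variables are bounded, so $\mathbb E_pC=\alpha$ and $\mathbb E_p(C-\alpha)^2\le V$ for every $p$. We claim that

$$\mathbb E_pK=\alpha(N+1)+g'(p).\tag{7}$$

Define the homogeneous polynomials

$$g_1(u,v)=\sum_{n_1=0}^N\binom N{n_1}u^{n_1+1}v^{n_2}\frac{\mathbb E[K_1\mid n_1]}{n_1+1},\qquad 
g_2(u,v)=\sum_{n_1=0}^N\binom N{n_1}u^{n_1}v^{n_2+1}\frac{\mathbb E[K_2\mid n_1]}{n_2+1}.$$

Then $g(p)=g_1(p,1-p)$, and unbiasedness gives $g_1+g_2=\alpha(u+v)^{N+1}$. At $(u,v)=(p,1-p)$,

$$\mathbb E_pK=\partial_ug_1+\partial_vg_2=\alpha(N+1)+(\partial_u-\partial_v)g_1.$$

This is (7).

### B.5 Proof of Theorem 3.4

Put $\gamma=\min\{\alpha,1-\alpha\}$, $p_*=1-\gamma$, $\theta=\gamma^2/512$ and $\varepsilon_0=\theta/2$.

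**Lower bound.** Take an unbiased $\varepsilon$-short rule. If $V>1/N$, its excess variance is at least $3/(4N)\ge3/(4\varepsilon^2N^2)$. So assume $V\le1/N$. By Chebyshev's inequality, the event

$$G=\{|\hat I|\le w_P(\alpha+\varepsilon),\ C>\alpha-\varepsilon\}$$

has probability at least $3/4-1/225>11/16$ under every atomless $P$. Apply Lemma B.1, with $L\ge3$.

*Step 1: $g$ changes quickly near $p_*$.*

At $p=p_*+\varepsilon$, we have $P(S_1)\ge\alpha+\varepsilon$. On $G$, therefore, $|\hat I|\le1$, and the interval cannot meet both blocks. Since $P(S_2)=\gamma-\varepsilon\le\alpha-\varepsilon$, it misses $S_2$. Unbiasedness gives

$$g(p_*+\varepsilon)\ge\alpha-5\gamma/16.$$

At $p=p_*-\varepsilon$, we claim that $P(\hat I\cap S_1)\le\alpha-\gamma+1/L$ on $G$.

- If $\alpha\le1/2$, then $P(S_2)=\alpha+\varepsilon$. So $|\hat I|\le\zeta_L$, and property (i) applies.
- If $\alpha>1/2$, then $P(S_1)=\alpha-\varepsilon$, so $\hat I$ meets $S_2$. Choose $x\in S_1$ with $P([x,1])=\alpha-\gamma$. The interval $[x,L+\zeta_L]$ has mass $\alpha+\varepsilon$. Hence $\hat I\subset[x-\zeta_L,\infty)$, and property (i) again gives the claim.

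Outside $G$, use $P(\hat I\cap S_1)\le\alpha+|C-\alpha|$. It follows that $g(p_*-\varepsilon)\le\alpha-11\gamma/16+N^{-1/2}$. Since $N^{-1/2}\le\gamma/8$,

$$g(p_*+\varepsilon)-g(p_*-\varepsilon)\ge\gamma/4.\tag{8}$$

*Step 2: a Bayesian variance bound.*

Let $M=\theta^2/\varepsilon^2$. Give $p$ the prior density $\omega(p)\propto p^{Mp_*}(1-p)^{M\gamma}$. Given $(n_1,K_1,K_2)$, the variables $p,X_1,X_2$ are independent, and $p\sim\mathrm{Beta}(s_1,s_2)$ with

$$s_1=n_1+1+Mp_*,\qquad s_2=n_2+1+M\gamma,\qquad s=s_1+s_2=N+2+M.$$

Write $x_j=K_j/(n_j+1)$. The posterior mean of $C$ is $\hat c=(s_1x_1+s_2x_2)/s$.

Replace each $X_j$ by an independent $\mathrm{Beta}(s_jx_j,s_j(1-x_j))$ variable. This preserves its mean and does not increase its variance, because $s_j\ge n_j+1$. After the replacement, $C$ has law $\mathrm{Beta}(s\hat c,s(1-\hat c))$. Hence the original posterior variance is at least $\hat c(1-\hat c)/(s+1)$.

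Since $\mathbb E\hat c=\alpha$,

$$V\ge\mathbb E\frac{\hat c(1-\hat c)}{s+1}+\mathbb E(\hat c-\alpha)^2=\frac{\alpha(1-\alpha)}{s+1}+\frac{\mathbb E[s^2(\hat c-\alpha)^2]}{s(s+1)}.\tag{9}$$

*Step 3: the posterior mean must fluctuate.*

We have

$$s(\hat c-\alpha)=K-\alpha(N+2)+M(p_*x_1+\gamma x_2-\alpha).$$

Use (7) and $\mathbb E_p[px_1+(1-p)x_2]=\alpha$ to obtain

$$h(p):=\mathbb E_p[s(\hat c-\alpha)]=g'(p)-\alpha+M(p_*-p)\,\mathbb E_p[x_1-x_2].$$

By (8), the average of $h$ over $[p_*-\varepsilon,p_*+\varepsilon]$ is at least

$$\frac{\gamma/8-\varepsilon-\theta^2}{\varepsilon}\ge\frac\gamma{16\varepsilon}.$$

The prior is proportional to $e^{-M\,\mathrm{KL}(p_*\|p)}$, whose integral is at most $\sqrt{\pi/(2M)}$. On the interval just considered, $p(1-p)\ge\gamma/4$. Hence on that interval

$$\omega(p)\ge\sqrt{2M/\pi}\;e^{-4\theta^2/\gamma}\ge\frac\theta{2\varepsilon}.$$

Two applications of Jensen's inequality give

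$$\mathbb E[s^2(\hat c-\alpha)^2]\ge\int h^2\omega\ge\frac\theta{2\varepsilon}\cdot2\varepsilon\cdot\frac{\gamma^2}{256\varepsilon^2}=2M.$$

Finally, $s+1\le2N$ and $M\ge4$. So (9) yields

$$V-\frac{\alpha(1-\alpha)}N\ge\frac{2M-(M+3)}{4N^2}\ge\frac M{16N^2}=\frac{\theta^2}{16\,\varepsilon^2N^2}.$$

**Upper bound.** Reserve $n_0=\lceil100/\varepsilon^2\rceil\le N/2$ observations, and let $n=N-n_0$. Let $J=[a_0,b_0]$ be the leftmost shortest interval containing at least a fraction $\alpha+3\varepsilon/4$ of the reserved points.

Order the line by traversing $[a_0,\infty)$ upwards and then $(-\infty,a_0)$ downwards. Initial segments of this order are intervals. Return the initial segment ending at the $\kappa$-th of the other $n$ observations, where $\kappa$ is randomized as in (1) with $n$ in place of $N$.

Given $\kappa$, the coverage is $\mathrm{Beta}(\kappa,n+1-\kappa)$. So the rule is unbiased and

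$$V\le\frac{\alpha(1-\alpha)}n+\frac1{4n^2}\le\frac{\alpha(1-\alpha)}N+\frac{n_0/2+1}{N^2}.$$

By DKW, with probability at least $1-4e^{-100/32}>3/4$, both subsamples estimate every interval's mass to within $\varepsilon/4$. On that event $|J|\le w_P(\alpha+\varepsilon)$. Also, $J$ contains at least $(\alpha+\varepsilon/4)n\ge\kappa$ of the other observations, so the output lies within $J$. The rule is therefore $\varepsilon$-short. ∎

### B.6 Proof of Theorem 3.5

**(a)** Let $k=\alpha(N+1)$, and give $p$ the uniform prior in the limit experiment. The posterior law of $C$ is $\mathrm{Beta}(K,N+2-K)$. Therefore

$$\mathbb EK=\alpha(N+2)=k+\alpha,\qquad \mathbb EC^2=\frac{\mathbb E[K(K+1)]}{(N+2)(N+3)}.$$

Substituting $K(K+1)=(K-k)(K-k-1)+2(k+1)(K-k)+k(k+1)$ gives

$$V\ge\mathbb E(C-\alpha)^2=\frac{\alpha(1-\alpha)}{N+2}+\frac{\mathbb E[(K-k)(K-k-1)]}{(N+2)(N+3)}.\tag{10}$$

The last term is nonnegative, since $K-k$ is an integer.

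**(c)** An exact rule of rank $k$ is unbiased at level $k/(N+1)$ and attains equality in (a) at that level. Every value of $n_1$ has positive probability under the uniform prior. So (10) forces $K\in\{k,k+1\}$ almost surely for every $n_1$. By (7),

$$0\le g'(p)\le1\qquad\text{for all }p.\tag{11}$$

We show that RQR-W has slope $\tau=\alpha+2\lambda>1$ on the same distributions. Write $\tau_N=\alpha_N+2\lambda$ and $k_N=\lceil\alpha_NN\rceil$, and take $L\ge N$.

Let $\nu$ be an integer with $\max\{0,k_N-n_1\}<\nu<\min\{k_N,n_2\}$. The sliding path has a piece with left endpoint in $S_1$, right endpoint in $S_2$, and $\nu$ covered observations in $S_2$. Each $Y_j/L$ is within $1/L$ of 0 or 1. On this piece, (4) gives

$$\frac{\Phi'(m)}{2L}=\nu-\tau_Nn_2+\lambda N+O(1),$$

where the error is bounded in terms of $\lambda$ alone.

If $n_2=N/2$, the main term vanishes at $\nu=\alpha_NN/2$. This is at distance of order $N$ from both ends of the permitted range. Hence there is $\sigma\in(0,1/4)$, depending only on $\alpha$ and $\lambda$, such that the zero stays at such a distance whenever $|n_2/N-1/2|\le2\sigma$ and $N$ is large.

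For these samples, convexity of $\Phi$ shows that RQR-W covers $\tau_Nn_2-\lambda N+O(1)$ observations of $S_2$. It therefore covers $\tau_Nn_1-\lambda N+O(1)$ observations of $S_1$. By DKW, at $p=1/2\pm\sigma$,

$$\mathbb E\,P(\hat I_{\alpha_N,\lambda}\cap S_1)=\tau p-\lambda+o(1)\qquad(N\to\infty),$$

uniformly over $L\ge N$ and the two block laws.

Between these two values of $p$, the expected mass covered in $S_1$ rises by $2\sigma\tau+o(1)$. For an exact rule, (11) bounds the corresponding rise by $2\sigma$ as $L\to\infty$. At one of the two values, for large $L$, the rules therefore differ in expected covered mass by at least $\sigma(\tau-1)-o(1)$. This proves (c) with $\delta=\sigma(\tau-1)/2$.

**(b)** Necessity follows from (c). For sufficiency, suppose $\alpha+2\lambda\le1$, and set

$$k=\lfloor\alpha(N-1)-2\lambda\rfloor+1,\qquad \alpha_N=\frac{k-1+2\lambda}{N-1}.$$

Then $\alpha-1/(N-1)<\alpha_N\le\alpha$. For large $N$ we have $\alpha_N>0$ and $0<\tau_N\le1$. Since $\alpha_NN=k-1+\tau_N$, it follows that $\lceil\alpha_NN\rceil=k$ and $d=0$. Theorem 3.2 gives exactness. ∎
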